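\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\inp}[1]{\langle#1\rangle}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\begin{frontmatter}
\title{A higher-order universal split preconditioner with the optimal convergence rate for accretive linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the optimal convergence rate for linear problems $Ax=y$ in which $A=L+V$ is accretive and boundedly invertible, $V$ is known, and the cost is the number of applications of $(L+I)^{-1}$. Given bounds $\norm{V}\le v<1$ and $\norm{A^{-1}}\le s$, we construct for every $n$ a preconditioner that uses $n$ applications and contracts the error by $1/\cosh(n\gamma)$ in an equivalent norm. Here $\gamma$ is an elementary function of $(1+v)s$. No algorithm, even an adaptive and randomised one, can guarantee a relative error below $e^{-n\gamma}$ in all dimensions. For $v>0$, every Krylov method applied to the preconditioned system of Vettenburg and Vellekoop has a strictly worse rate in the worst case. With a known bound $S\ge1$ on $\norm{A^{-1}}\norm{V}$ and a suitable scaling, relative error $\eps$ costs $\frac{3\sqrt3}{2}S\log\frac1\eps+O(S+\log\frac1\eps)$ applications, against about $8S^2\log\frac1\eps$ for their fixed-point iteration. This count remains optimal if arbitrary holomorphic functions of $L$, but not of its adjoint, may be applied. The optimal scheme stores $n$ vectors. A two-vector variant contracts in the original norm and has the same leading cost as $S\to\infty$ and $\eps\to0$.
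\end{abstract}
\end{frontmatter}

\section{Introduction}
\noindent Many large linear systems in wave physics and transport differ by a bounded term from a system that is easy to solve. A heterogeneous medium, for example, can be compared with a homogeneous one, which a fast Fourier transform inverts. One then writes $A=L+V$, where $(L+I)^{-1}$ is available and $V$ is often a pointwise multiplication. The resolvent usually dominates the computation, so the efficiency of a solver is measured by how often it is applied.

Vettenburg and Vellekoop~\cite{VV} showed that one construction handles all such splittings. If $A$ is accretive and invertible and $\norm{V}<1$, then $\Gamma^{-1}=\alpha(I-V)(L+I)^{-1}$ satisfies $\norm{I-\Gamma^{-1}A}<1$ for $0<\alpha\le1$. Their universal split preconditioner generalises the convergent Born series~\cite{Osnabrugge} and shift splitting~\cite{Bai}. For $\alpha=1$ its fixed-point iteration is also the linear case of Tseng's forward-backward-forward method~\cite{Tseng}. With the best scaling and step size they obtain
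\begin{equation}\label{eq:old}
\norm{I-\Gamma^{-1}A}\le\sqrt{1-\kappa^{-2}},\qquad \kappa=(1+\sqrt{2S})^2,\qquad S=\norm{A^{-1}}\norm{V}.
\end{equation}
For large $S$ this amounts to about $8S^2\log\frac1\eps$ iterations for a relative error $\eps$. They also prove a uniqueness theorem among preconditioners of first order in $(L+I)^{-1}$, and mention higher-order constructions as a possible next step.

General acceleration techniques can lower the order from $S^2$ to $S$. Restarting Halpern's iteration~\cite{Lieder} does so, and so does GMRES by the spectral-set estimates of Crouzeix and Greenbaum~\cite{CG,CGupdate}. Lower bounds for linear solvers are known as well~\cite{SA,DEM,Shamir,Chen}, but they concern products with $A$ itself. None of these results says how fast a solver can be when it knows $V$ completely and may apply the resolvent of $L$.

Here we answer this question with an explicit preconditioner of order $n$ and a lower bound with the same exponential rate, for every value of the bounds on $\norm{V}<1$ and $\norm{A^{-1}}$. The preconditioner is not a polynomial in $\Gamma^{-1}A$. Its coefficients are operators built from $V$, and we show that no polynomial method attains its rate.

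Section~\ref{sec:main} gives the preconditioner, a low-memory variant, and the scaling of the problem. Section~\ref{sec:optimal} states the lower bounds. Section~\ref{sec:discussion} compares the results with other methods and identifies the earlier ideas that we use. The proofs are collected in the Appendix.

\section{The higher-order split preconditioner}\label{sec:main}
\noindent Let $A$ be a possibly unbounded operator on a complex Hilbert space, with a bounded and everywhere defined inverse. We assume that it is accretive, so that $\Re\inp{x,Ax}\ge0$ on its domain. For a bounded operator $X$ we write $\Re X=\frac12(X+X^*)$. The splitting $A=L+V$ is called \emph{$(v,s)$-admissible} if
\begin{equation}
\norm{V}\le v<1,\qquad \norm{A^{-1}}\le s .
\end{equation}
Throughout, we use
\begin{equation}
B=I-V,\qquad \alpha=\frac1{1+v},\qquad \rho=(1+v)s,\qquad h=\frac{2v}{1-v},\qquad H=(1+v)B^{-1}-I .
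\end{equation}

The scalar ingredients depend on one parameter $r>0$. With $\phi=\arctan(1/r)$ and $\tau=\tan(2\phi/3)$, let
\begin{equation}\label{eq:gamma}
\gamma=\gamma(r)=\log\frac{\sqrt3+\tau}{\sqrt3-\tau},\qquad w_0=e^{-\gamma},\qquad a_*=\frac{\sqrt3}{2\sin(2\phi/3)} .
\end{equation}
For large $r$ we have $\gamma(r)=\frac{4}{3\sqrt3\,r}+O(r^{-3})$. For $\abs w<1$ define
\begin{equation}\label{eq:functions}
E(w)=r\tan\Bigl(\tfrac32\arctan\Bigl(\tau\,\frac{1+w}{1-w}\Bigr)\Bigr),\qquad
\nu(w)=\frac{E'(0)}{(1-w/w_0)(1-w_0w)E'(w)},\qquad a=E\nu .
\end{equation}
The functions $a$ and $\nu$ are holomorphic in the unit disk (Lemma~\ref{lem:map}). Their Taylor coefficients are denoted by $a_j$ and $\nu_j$.

Take $r=\rho$ and put
\begin{equation}\label{eq:WKN}
W=a_*I+H,\qquad K=\Re(W^{-1}),\qquad N_n=e^{n\gamma}W^{-1}+e^{-n\gamma}(W^{-1})^* .
\end{equation}
These operators do not involve $L$. From an estimate $\tilde x$ of the solution, compute $u_0,\dots,u_{n-1}$ by
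\begin{equation}\label{eq:recurrence}
\begin{aligned}
u_0&=(L+I)^{-1}(B\tilde x+y)-\tilde x,\\
u_k&=(L+I)^{-1}B(q_k-p_k)-q_k,\qquad p_k=\sum_{j=1}^k\nu_ju_{k-j},\qquad q_k=\alpha B\sum_{j=1}^ka_ju_{k-j},
\end{aligned}
\end{equation}
and update
\begin{equation}\label{eq:update}
\tilde x\gets\tilde x+2\alpha N_n^{-1}B\sum_{k=0}^{n-1}\sinh\bigl((n-k)\gamma\bigr)u_k .
\end{equation}
This cycle applies $(L+I)^{-1}$ exactly $n$ times. Started from $\tilde x=0$, it defines the preconditioner $y\mapsto\Gamma_n^{-1}y$.

\begin{theorem}\label{th:main}
Let $A=L+V$ be $(v,s)$-admissible, let $n\ge1$, and let $\gamma=\gamma(\rho)$. Then $L+I$, $W$ and $N_n$ are invertible, and $\norm{x}_K=\inp{x,Kx}^{1/2}$ is an equivalent norm. The cycle \eqref{eq:recurrence}--\eqref{eq:update} multiplies the error $A^{-1}y-\tilde x$ by a bounded operator $M_n$, which extends $I-\Gamma_n^{-1}A$ and satisfies
\begin{equation}\label{eq:main}
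\norm{M_n}_K\le\frac1{\cosh(n\gamma)}<1,\qquad
\norm{M_n}\le\frac{C}{\cosh(n\gamma)},\qquad C=\sqrt{1+h/a_*}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix, Section~A.2.
\end{proof}

The splitting is as arbitrary as in~\cite{VV}. The only additional input is the bound $s$. Repeated cycles converge monotonically in $\norm{\cdot}_K$, and a single long cycle converges at the rate $\gamma(\rho)$, which Theorem~\ref{th:lower} shows to be the best possible.

The recurrence comes from a deformation of the problem. For $\tilde x=0$, the series $u(w)=\sum_k u_kw^k$ solves
\begin{equation}
A\bigl[I+(a(w)-1)\alpha B\bigr]u(w)+\nu(w)Bu(w)=y .
\end{equation}
At $w=0$ this is the easy system $(L+I)u=y$. At $w=w_0$ the function $\nu$ vanishes, and the original system appears up to a known change of variable. The functions $a$ and $\nu$ keep the deformed problem solvable in the whole unit disk, whether or not $A$ and $V$ commute.

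\subsection{Implementation}
\noindent The cycle needs neither the forward operator $A$ nor any inner product. It stores $n$ vectors and applies $N_n^{-1}$ once, which is a pointwise operation if $V$ is one.

When memory is scarce, or $N_n$ is awkward to invert, scalar weights can be used instead. Let
\begin{equation}\label{eq:G}
G=\alpha B\bigl[I-(L+I)^{-1}B\bigr]
\end{equation}
be the preconditioned operator of~\cite{VV}. Evaluate \eqref{eq:gamma} and \eqref{eq:functions} at the larger parameter $r=\rho+h$, and set
\begin{equation}\label{eq:weights}
\omega_l=\frac{a_*}{\cosh(n\gamma)}\sum_{k=l}^{n-1}\sinh\bigl((n-k)\gamma\bigr)\,[w^k]\frac{(a-\nu)^l}{(a+\nu)^{l+1}},\qquad 0\le l<n,
\end{equation}
where $[w^k]$ extracts a Taylor coefficient. Algorithm~\ref{alg:window} sums the Neumann series of $I-2G$ with these weights. Besides the source term and the work space for $G$, it keeps two vectors.

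\begin{algorithm}[H]
\caption{One low-memory cycle of order $n$.}\label{alg:window}
\begin{algorithmic}[1]
\State $\Delta\gets2\alpha B\bigl[(L+I)^{-1}(B\tilde x+y)-\tilde x\bigr]$
\State $\tilde x\gets\tilde x+\omega_0\Delta$
\For{$l=1,\dots,n-1$}
\State $\Delta\gets\Delta-2G\Delta$
\State $\tilde x\gets\tilde x+\omega_l\Delta$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:window}
For every $(v,s)$-admissible splitting and every $n\ge1$, Algorithm~\ref{alg:window} applies $(L+I)^{-1}$ exactly $n$ times. It multiplies the error by an operator whose norm, in the original Hilbert space norm, is at most $1/\cosh\bigl(n\gamma(\rho+h)\bigr)<1$.
\end{theorem}
\begin{proof}
See Appendix, Section~A.2.
\end{proof}

\subsection{Scaling of the problem}\label{sec:scaling}
\noindent From now on $S$ denotes a known upper bound on $\norm{A^{-1}}\norm{V}$, and $V\ne0$. Dividing the system by a positive number preserves accretivity and gives $\norm{V}$ any prescribed value $v$. We may then take $s=S/v$.

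For Theorem~\ref{th:main} choose $v=S/(S+1)$, so that $\rho=2S+1$ and $h=2S$. Lemma~\ref{lem:map} gives $a_*\ge\frac{3\sqrt3}4\rho$, whence $C^2\le1+\frac4{3\sqrt3}<\frac{16}9$. Therefore
\begin{equation}\label{eq:scaled}
\norm{M_n}\le\frac{4/3}{\cosh\bigl(n\gamma(2S+1)\bigr)} .
\end{equation}
For Theorem~\ref{th:window} choose $v=\sqrt S/(\sqrt S+\sqrt2)$, as in~\cite{VV}. Then $\rho+h=2S+2\sqrt{2S}=\kappa-1$. Both schemes thus have the rate $(1+o(1))\frac{2}{3\sqrt3\,S}$ as $S\to\infty$.

\section{Optimality}\label{sec:optimal}
\noindent An \emph{$n$-call solver} is a measurable procedure, possibly adaptive and randomised, that is defined in every finite dimension. It receives $V$, $y$ and the norm bounds, and it learns about $L$ only through $n$ calls. Each call applies one permitted operator to one vector of the solver's choice. All other computation is free. Its relative error is $\norm{\tilde x-x}/\norm{x}$, where $\tilde x$ is its output and $x=A^{-1}y$.

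\begin{theorem}\label{th:lower}
Let $n\ge1$ and $0<\eta<1$. In each case below, every $n$-call solver has a finite-dimensional problem of the stated class on which its relative error is at least $(1-\eta)\delta_n$, with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] The problems are $(v,s)$-admissible, with $0\le v<1$ and $s>0$, and the calls apply $(L+I)^{-1}$. Here $\delta_n=e^{-n\gamma(\rho)}$.
\item[(b)] The problems are accretive with $\norm{A^{-1}}\norm{V}\le S$, where $S\ge1$. Each call may apply $f(L)$, for any function $f$ that is holomorphic near the spectrum of $L$. Here $\delta_n=e^{-(n+1)\gamma(2S-1)}$.
\item[(c)] As in \textup{(b)}, but a call may apply $f(L^*)$ instead. Here $\delta_n=e^{-(n+1)\arsinh(1/(2S-1))}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix, Section~A.3.
\end{proof}

By part (a) and Theorem~\ref{th:main}, the smallest worst-case error after $n$ calls lies between $e^{-n\gamma(\rho)}$ and $2Ce^{-n\gamma(\rho)}$, where $C$ does not depend on $n$. The optimal rate is therefore exactly $\gamma((1+v)s)$, for all $v<1$ and $s>0$. Part (b) shows how little can be gained by changing the scaling or the complex shift between calls, or by using exponentials of $L$.

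\begin{corollary}\label{cor:count}
Let $S\ge1$ and $0<\eps<1$. In the setting of Theorem~\ref{th:lower}(b), the least number of calls that gives relative error at most $\eps$ with probability at least $\frac12$ on every problem is
\begin{equation}\label{eq:count}
\frac{3\sqrt3}{2}\,S\log\frac1\eps+O\Bigl(S+\log\frac1\eps\Bigr),
\end{equation}
with an absolute implied constant. In the setting of Theorem~\ref{th:lower}(c), it is $(2+o(1))S\log\frac1\eps$ as $S\to\infty$ and $\eps\to0$.
\end{corollary}
\begin{proof}
By Eq.~\eqref{eq:scaled}, $\lceil\log(8/(3\eps))/\gamma(2S+1)\rceil$ calls suffice. Letting $\eta\to0$ in Theorem~\ref{th:lower}(b) shows that $n+1\ge\log(1/\eps)/\gamma(2S-1)$ is necessary. Since $1/\gamma(r)=\frac{3\sqrt3}4r+O(1)$ for $r\ge1$, Eq.~\eqref{eq:count} follows.

With adjoints, Theorem~\ref{th:lower}(c) gives $n+1\ge(2S-1)\log\frac1\eps$. For the upper bound use the second scaling of Section~\ref{sec:scaling}. By Lemma~\ref{lem:operators}, the spectrum of $G^*G$ lies in $[\kappa^{-2},1]$. The classical Chebyshev iteration for the normal equations of $Gx=\alpha B(L+I)^{-1}y$ then has relative error at most $1/\cosh(n\artanh(1/\kappa))$ after an even number $n$ of calls. Finally, $\kappa=(2+o(1))S$.
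\end{proof}

\section{Discussion}\label{sec:discussion}
\subsection{Comparison with other iterative methods}
\noindent The quadratic dependence on $S$ in Eq.~\eqref{eq:old} is a property of the stationary iteration itself. Take $V=-vI$ and let $(1+v)A^{-1}$ have the eigenvalues $\pm i\rho$, so that $G$ has the eigenvalues $1/(1\pm i\rho)$. For any complex step size $c$, the mean of the two numbers $\abs{1-c/(1\pm i\rho)}^2$ is at least $1-1/(1+\rho^2)$. As $\rho=S(1+v)/v>2S$, the worst-case cost is at least $8S^2\log\frac1\eps$.

The operator $I-2G$ is non-expansive and $\norm{G^{-1}}\le\kappa$ for the second scaling (Lemma~\ref{lem:operators}). Lieder's bound~\cite{Lieder} thus gives an error factor $\kappa/(k+1)$ for $k$ Halpern steps. With the best restart length this guarantees about $2eS\log\frac1\eps$ calls, with a constant $5.44$ where Eq.~\eqref{eq:count} has $2.60$.

Krylov methods come closer. Algorithm~\ref{alg:window} is one of them, so they can reach the leading term of Eq.~\eqref{eq:count}. They cannot reach the exact rate.

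\begin{proposition}\label{prop:krylov}
For $0<v<1$ and $s>0$ there is $\gamma'<\gamma(\rho)$ with the following property. For every $n$ there is a finite-dimensional $(v,s)$-admissible problem whose solution $x\neq0$ satisfies
\[
\dist\bigl(x,\spn\{Gx,\dots,G^nx\}\bigr)\ge e^{-n\gamma'}\norm{x}.
\]
\end{proposition}
\begin{proof}
See Appendix, Section~A.3.
\end{proof}

Since $Gx$ is the preconditioned source term, this span contains the output of GMRES, BiCGSTAB or any polynomial acceleration of the iteration in~\cite{VV}, started from zero and given $n$ calls.

As an illustration of the bounds, take $S=100$ and $\eps=10^{-6}$. Eq.~\eqref{eq:old} guarantees this accuracy after about $1.5\times10^6$ calls, Theorem~\ref{th:window} after $4303$, and Eq.~\eqref{eq:scaled} after $3864$. No solver covered by Theorem~\ref{th:lower}(b) can guarantee it with fewer than $3571$.

\subsection{Relation to earlier constructions}
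\noindent Accelerating an iteration by a conformal map is classical~\cite{ENV}. The positivity that a convex numerical range gives to the generating function of Faber polynomials was exploited by Beckermann~\cite{Beckermann}, and for rational functions by Beckermann and Reichel~\cite{BR}. Theorem~\ref{th:window} is an estimate of that type for the numerical range of $G^{-1}$, and spectral-set arguments~\cite{CG,CGupdate} would give its rate with a larger prefactor. Analytic interpolation has also been used to design optimisation algorithms~\cite{OGJ}. The new step in Theorem~\ref{th:main} is to keep the known accretive operator $H$ apart from the unknown operator $A^{-1}$ in the generating function. The size of $H$ then drops out of the rate.

The half-disk, the constant $4/(3\sqrt3)$, and the gap of $3\sqrt3/4$ between a half-disk and an interval appear in the work of Shugart and Altschuler~\cite{SA} on Krylov methods for bounded monotone operators. Lemma~\ref{lem:rotation} follows the random-rotation argument of Chewi et al.~\cite{Chewi}, as developed in~\cite{DEM,Shamir,Chen} and most closely Shamir's version. We include a proof because we need a form that loses no factor in the number of calls. To pass from products to arbitrary functions of $L$, we add the block construction~\eqref{eq:hard}.

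\section{Conclusion}
\noindent For accretive systems with $\norm{V}\le v<1$ and $\norm{A^{-1}}\le s$, the best worst-case convergence rate per application of $(L+I)^{-1}$ is $\gamma((1+v)s)$, and the cycle \eqref{eq:recurrence}--\eqref{eq:update} attains it. After scaling, the cost is linear in $S$ with the sharp constant $3\sqrt3/2$, or $2$ if the adjoint of $L$ is available.

The results assume exact arithmetic and a known bound on $\norm{A^{-1}}$. Monotonicity holds from one cycle to the next, and is not asserted within a cycle. When arbitrary functions of $L$ are allowed, the optimal rate for $S\ge1$ is only located between $\gamma(2S+1)$ and $\gamma(2S-1)$. We also do not know whether the exact rate of Theorem~\ref{th:main} can be reached with a fixed number of stored vectors.

\section*{Appendix -- Proofs of convergence and optimality}
\noindent We first establish the properties of the scalar functions and of the splitting. We then prove one contraction estimate that yields both convergence theorems, and finish with the lower bounds.

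Let $\Omega_r=\{z:\Re z\ge0,\ \abs z\le r\}$. For a compact convex set $\Sigma\subset\bbC$ with more than one point, let $\psi_\Sigma$ map $\{\abs\zeta>1\}$ conformally onto the complement of $\Sigma$, with $\psi_\Sigma(\infty)=\infty$. Its Green's function is $g_\Sigma(p)=\log\abs{\psi_\Sigma^{-1}(p)}$.

\subsection*{A.1. The conformal map and the splitting}

\begin{lemma}\label{lem:map}
The functions $a$ and $\nu$ are holomorphic in the unit disk, with
\[
a(0)=\nu(0)=1,\qquad \nu(w_0)=0,\qquad a(w_0)=a_*\ge\tfrac{3\sqrt3}4\,r .
\]
Moreover, $g_{\Omega_r}(-1)=\gamma(r)$, and
\begin{equation}\label{eq:positive}
\Re\bigl[a(w)+z\nu(w)\bigr]>0\qquad\text{for }\abs w<1,\ z\in\Omega_r .
\end{equation}
\end{lemma}
\begin{proof}
The map $w\mapsto\frac32\arctan\bigl(\tau\frac{1+w}{1-w}\bigr)$ takes the unit disk conformally onto the strip $0<\Re\xi<3\pi/4$. The tangent takes this strip conformally onto the complement of $-\Omega_1$ in the Riemann sphere. Hence $E$ maps the disk conformally onto the complement of $-\Omega_r$. We have $E(0)=r\tan\phi=1$. The pole lies where $\tau\frac{1+w}{1-w}=\sqrt3$, that is, at $w_0$. Thus $E'$ has a double pole at $w_0$ and no zeros. It follows that $\nu$ is holomorphic with a simple zero at $w_0$, and that $a$ is holomorphic. The values at $0$ are immediate.

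Put $\zeta=(1-w_0w)/(w_0-w)$ and $\psi(\zeta)=E(w)$. Then $\psi$ is an exterior map of $-\Omega_r$ with $\psi(e^\gamma)=1$, which proves the value of the Green's function. Since $d\zeta/dw=(1-w_0^2)/(w_0-w)^2$, we find $\zeta\psi'(\zeta)=c/\nu(w)$ with $c=E'(0)/(2\sinh\gamma)$. Therefore
\begin{equation}\label{eq:star}
a(w)+z\nu(w)=c\,\frac{\psi(\zeta)+z}{\zeta\psi'(\zeta)} .
\end{equation}
Letting $\zeta\to\infty$ gives $a(w_0)=c$. Direct calculation shows that
\[
E'(0)=\frac{6\tau}{(1+\tau^2)\sin2\phi},\qquad 2\sinh\gamma=\frac{4\sqrt3\,\tau}{3-\tau^2},\qquad \frac{3-\tau^2}{1+\tau^2}=\frac{\sin2\phi}{\sin(2\phi/3)} .
\]
Hence $c=a_*$. The lower bound on $a_*$ follows from $\sin(2\phi/3)\le2\phi/3\le2/(3r)$.

For $z\in\Omega_r$, the function $f(t)=1/(\psi(1/t)+z)$ is univalent in the unit disk and $f(0)=0$. Its image is starlike about $0$, because $-\Omega_r$ is convex and contains $-z$. Such a function satisfies $\Re[tf'(t)/f(t)]>0$ \cite[Theorem~2.10]{Duren}. With $\zeta=1/t$, this quotient equals $\zeta\psi'(\zeta)/(\psi(\zeta)+z)$. Eq.~\eqref{eq:star} now gives Eq.~\eqref{eq:positive}.
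\end{proof}

\begin{lemma}\label{lem:operators}
Let the splitting be $(v,s)$-admissible and put $Z=(1+v)A^{-1}$. Then
\[
\Re Z\ge0,\qquad\norm Z\le\rho,\qquad \Re H\ge0,\qquad \norm H\le h,\qquad H^*H\le h\Re H .
\]
The operator $L+I$ has a bounded inverse, $G=(I+Z+H)^{-1}$, and $GA^{-1}y=\alpha B(L+I)^{-1}y$. In particular, $\norm G\le1$, $\norm{I-2G}\le1$ and $\norm{G^{-1}}\le1+\rho+h$.
\end{lemma}
\begin{proof}
The claims about $Z$ follow from the assumptions on $A$. If $v=0$, then $H=0$. Otherwise write a vector as $x=B\xi$, so that $Hx=(vI+V)\xi$. Expanding both terms gives
\[
h\Re\inp{x,Hx}-\norm{Hx}^2=(1+h)\bigl(v^2\norm\xi^2-\norm{V\xi}^2\bigr)\ge0 .
\]
This is $H^*H\le h\Re H$, which implies $\Re H\ge0$ and $\norm H\le h$.

The bounded operator $I+Z+H=(1+v)(A^{-1}+B^{-1})$ has real part at least $I$, so it is invertible. Hence $L+I=A+B=B(A^{-1}+B^{-1})A$ has a bounded inverse. From $A^{-1}+B^{-1}=B^{-1}(A+B)A^{-1}$ we obtain
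\[
(I+Z+H)^{-1}=\alpha A(A+B)^{-1}B=\alpha B\bigl[I-(L+I)^{-1}B\bigr]=G .
\]
On the domain of $A$ we have $I-(L+I)^{-1}B=(L+I)^{-1}A$, which gives the formula for $GA^{-1}y$. Finally, $\Re(G^{-1})\ge I$ means that $G^*G\le\Re G$, and this implies $\norm G\le1$ and $\norm{I-2G}\le1$.
\end{proof}

\subsection*{A.2. Contraction of the preconditioned iteration}
\noindent In the next lemma, $Z$ and $H$ are arbitrary operators with the stated properties, and the scalar quantities are evaluated at a general $r$.

\begin{lemma}\label{lem:contraction}
Let $Z$ and $H$ be bounded, with $\Re Z\ge0$, $\norm Z\le r$ and $\Re H\ge0$. Define $W$, $K$ and $N_n$ by Eq.~\eqref{eq:WKN}. Then
\[
F(w)=\bigl[a(w)I+\nu(w)Z+H\bigr]^{-1}=\sum_{k\ge0}F_kw^k
\]
is holomorphic in the unit disk, $K$ is bounded below by a positive multiple of $I$, and $N_n$ is invertible. The operator
\begin{equation}\label{eq:M}
M_n=I-2N_n^{-1}\sum_{k=0}^{n-1}\sinh\bigl((n-k)\gamma\bigr)F_k
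\end{equation}
satisfies $\norm{M_n}_K\le1/\cosh(n\gamma)$.
\end{lemma}
\begin{proof}
For a unit vector $x$, the number $\inp{x,Zx}$ lies in $\Omega_r$. By Eq.~\eqref{eq:positive} and the compactness of $\Omega_r$, the real part of $a(w)I+\nu(w)Z+H$ is bounded below by a positive constant for each fixed $w$. Hence $F$ exists, is holomorphic, and has $\Re F\ge0$. By Lemma~\ref{lem:map}, $F(w_0)=W^{-1}$, an operator that does not involve $Z$. Furthermore,
\[
K=(W^{-1})^*(\Re W)W^{-1}\ge a_*\norm W^{-2}I,\qquad \Re N_n=2\cosh(n\gamma)K ,
\]
so $N_n$ is invertible.

Let $P(\theta)=\sum_{j\in\mathbb Z}w_0^{\abs j}e^{ij\theta}>0$ be the Poisson kernel at $w_0$. For $0<t<1$, termwise integration gives
\[
J(t):=\frac1\pi\int_0^{2\pi}e^{-in\theta}P(\theta)\Re F(te^{i\theta})\,d\theta
=\sum_{k\ge0}t^k\bigl(w_0^{\abs{k-n}}F_k+w_0^{n+k}F_k^*\bigr).
\]
The integral of $\frac1{2\pi}P(\theta)\Re F(te^{i\theta})$ is $\Re F(tw_0)$. The Cauchy--Schwarz inequality for this non-negative operator density yields
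\[
\abs{\inp{x',J(t)x}}\le2\inp{x',\Re F(tw_0)x'}^{1/2}\inp{x,\Re F(tw_0)x}^{1/2}.
\]
Since $w_0<1$, we may let $t\to1$ in the series. The limit $J$ satisfies $\abs{\inp{x',Jx}}\le2\norm{x'}_K\norm x_K$.

For $k\ge n$ we have $w_0^{\abs{k-n}}=e^{n\gamma}w_0^k$. For $k<n$ we have $w_0^{\abs{k-n}}=e^{n\gamma}w_0^k-2\sinh((n-k)\gamma)$. Consequently,
\[
J=e^{n\gamma}F(w_0)+e^{-n\gamma}F(w_0)^*-2\sum_{k<n}\sinh\bigl((n-k)\gamma\bigr)F_k=N_nM_n .
\]
Taking $x'=M_nx$, we conclude that
\[
2\cosh(n\gamma)\norm{x'}_K^2=\Re\inp{x',N_nx'}=\Re\inp{x',Jx}\le2\norm{x'}_K\norm x_K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:contraction} with $r=\rho$ to the operators $Z$ and $H$ of Lemma~\ref{lem:operators}. Let $d=A^{-1}y-\tilde x$ and define $u(w)=\sum_ku_kw^k$ by $\alpha Bu(w)=F(w)d$. We verify that these $u_k$ are the vectors in Eq.~\eqref{eq:recurrence}. Multiplying by $F(w)^{-1}$ gives
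\[
\bigl[I+(a(w)-1)\alpha B\bigr]u(w)+\nu(w)A^{-1}Bu(w)=A^{-1}y-\tilde x .
\]
Its coefficients read
\[
u_0+\tilde x=A^{-1}(y-Bu_0),\qquad u_k+q_k=-A^{-1}B(u_k+p_k)\quad(k\ge1).
\]
Both left-hand sides therefore lie in the domain of $A$, and
\[
(A+B)(u_0+\tilde x)=B\tilde x+y,\qquad (A+B)(u_k+q_k)=B(q_k-p_k).
\]
This is Eq.~\eqref{eq:recurrence}. Since $\alpha Bu_k=F_kd$, the update \eqref{eq:update} adds $(I-M_n)d$ to $\tilde x$, with $M_n$ as in Eq.~\eqref{eq:M}. The new error is $M_nd$, and the first bound in Eq.~\eqref{eq:main} follows.

To compare the norms, note that $K\le\norm{W^{-1}}I\le a_*^{-1}I$. By Lemma~\ref{lem:operators},
\[
(a_*+h)\Re W-W^*W=a_*(hI-\Re H)+(h\Re H-H^*H)\ge0 .
\]
Multiplying by $(W^{-1})^*$ on the left and by $W^{-1}$ on the right gives $K\ge(a_*+h)^{-1}I$. Hence $\norm{M_n}\le\sqrt{1+h/a_*}\,\norm{M_n}_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:window}]
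Apply Lemma~\ref{lem:contraction} with $r=\rho+h$, with $Z+H=G^{-1}-I$ in place of $Z$, and with $0$ in place of $H$. Then $K=a_*^{-1}I$ and $N_n=2a_*^{-1}\cosh(n\gamma)I$, so the bound holds in the original norm. Put $T=I-2G$. As $a-\nu$ vanishes at $w=0$, we have for small $\abs w$
\[
F(w)=2G\bigl[(a+\nu)I-(a-\nu)T\bigr]^{-1}=\sum_{l\ge0}\frac{(a-\nu)^l}{(a+\nu)^{l+1}}\,T^l\,2G ,
\]
and only terms with $l\le k$ contribute to $F_k$. Substitution in Eq.~\eqref{eq:M} gives $I-M_n=\sum_{l<n}\omega_lT^l\,2G$. By Lemma~\ref{lem:operators}, the first line of Algorithm~\ref{alg:window} computes $2Gd$, where $d$ is the initial error. The algorithm therefore adds $(I-M_n)d$ to $\tilde x$.
\end{proof}

\subsection*{A.3. Lower bounds}
\noindent Two lemmas prepare the proof. The first is a discrete mean-square form of the Bernstein--Walsh inequality.

\begin{lemma}\label{lem:nodes}
Let $\Sigma$ be compact and convex with more than one point, and let $p_1,\dots,p_\ell\notin\Sigma$, with repetitions allowed. There are nodes $z_1,\dots,z_m\in\Sigma\setminus\{0\}$ and positive weights $\mu_i$ with sum $1$ such that
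\[
\sum_i\mu_i\abs{\chi(z_i)}^2\ge\exp\Bigl(-2\sum_jg_\Sigma(p_j)\Bigr)
\]
for every $\chi(z)=Q(z)/\prod_j(z-p_j)$ with $Q$ monic of degree $\ell$.
\end{lemma}
\begin{proof}
The map $\psi_\Sigma$ extends continuously to the unit circle, where it is at most two-to-one. Let $\sigma$ be the image of the uniform probability measure on the circle, so that $\sigma(\{0\})=0$. With $\zeta_j=\psi_\Sigma^{-1}(p_j)$, the function
\[
\chi(\psi_\Sigma(\zeta))\prod_j\frac{\zeta-\zeta_j}{1-\overline{\zeta_j}\zeta}
\]
is holomorphic for $\abs\zeta>1$ and at infinity, where its modulus is $\prod_j\abs{\zeta_j}^{-1}$. On the circle its modulus is $\abs{\chi\circ\psi_\Sigma}$. The mean value property and the Cauchy--Schwarz inequality give the asserted bound for $\int\abs\chi^2d\sigma$.

These integrals are determined by the $\sigma$-means of the finitely many bounded functions $z^i\bar z^k/\prod_j\abs{z-p_j}^2$, with $0\le i,k\le\ell$. The mean of a random vector in a finite-dimensional space lies in the convex hull of any set that almost surely contains the vector. Hence a finite convex combination of point masses in $\Sigma\setminus\{0\}$ has the same means.
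\end{proof}

\begin{lemma}\label{lem:rotation}
Let $T_0$ be a diagonal $m\times m$ matrix, let $b_0,x_0\in\bbC^m$ with $b_0\ne0$, and let $0<\eta<1$. Fix $D\ge\max\{2^{n+2},m(n+1)/\eta^2\}$. For a unitary $U$ on $\bbC^m\otimes\bbC^D$, put
\[
T=U(T_0\otimes I)U^*,\qquad b=U(b_0\otimes e_1),\qquad x_U=U(x_0\otimes e_1).
\]
Consider a randomised procedure that receives $b$, makes $n$ adaptive products with $T$ or $T^*$, and returns $\tilde x$. Let $Y_0=\spn\{b_0\}$ and $Y_k=Y_{k-1}+T_0^{(k)}Y_{k-1}$, where $T_0^{(k)}$ is $T_0$ or $T_0^*$ according to the $k$th product. Then there is a $U$ for which, with probability at least $1-\eta$,
\[
\norm{\tilde x-x_U}\ge(1-\eta)\dist(x_0,Y_n).
\]
\end{lemma}
\begin{proof}
By Fubini's theorem it suffices to treat a deterministic procedure and a Haar-distributed $U$. Regard the output as an $(n+1)$th query. We generate $U$ in stages, along with independent standard complex Gaussian vectors $\xi_1,\dots,\xi_{n+1}$ and subspaces $X_k$, starting from $X_0=\spn\{b_0\otimes e_1\}$. After stage $k$, the restriction $U|_{X_k}$ and the first $k$ answers are known. Conditionally on everything generated so far, $U$ is uniform among the unitaries with that restriction.

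At stage $k$ the next query $q$ is determined. Choose a unit vector $q'\perp UX_{k-1}$ with $q\in UX_{k-1}+\spn\{q'\}$. Conditionally on the past, $U^*q'$ is uniform on the unit sphere of $X_{k-1}^\perp$. We may therefore generate it as the normalised projection of a fresh Gaussian vector $\xi_k$ onto $X_{k-1}^\perp$. Then $U$ is known on $X_k'=X_{k-1}+\spn\{\xi_k\}$, which contains $U^*q$. For $k\le n$, put $X_k=X_k'+(T_0^{(k)}\otimes I)X_k'$ and draw $U$ on the rest of $X_k$ from its conditional law. This determines the answer and preserves the stated property. There is always room for $q'$, because $\dim X_k\le3\cdot2^k-2<D$ for $k\le n$.

Let $\mathcal G_i\subset\bbC^D$ be spanned by the $i$th blocks of $\xi_1,\dots,\xi_{n+1}$, and let $\mathcal G=\bigoplus_ie_i\otimes\mathcal G_i$. This space contains every $\xi_k$ and is invariant under $T_0\otimes I$ and its adjoint. By induction $X_k\subset Y_k\otimes e_1+\mathcal G$, so $U^*\tilde x\in Y_n\otimes e_1+\mathcal G$.

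Write $\Pi$ for orthogonal projection and put $\delta^2=\sum_i\norm{\Pi_{\mathcal G_i}e_1}^2$. Each $\mathcal G_i$ is a uniformly distributed subspace of dimension $n+1$, so $\delta^2$ has mean $m(n+1)/D\le\eta^2$. By Markov's inequality, $\delta^2\le\eta$ with probability at least $1-\eta$. On that event $\norm{\Pi_{\mathcal G}(x\otimes e_1)}^2\le\eta\norm x^2$ for all $x\in\bbC^m$. Projecting the error onto $\mathcal G^\perp$ gives $\norm{\tilde x-x_U}\ge\sqrt{1-\eta}\,\dist(x_0,Y_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In each case we take nodes and weights from Lemma~\ref{lem:nodes}, and put $Z_0=\operatorname{diag}(z_i)$ and $x_0=(\sqrt{\mu_i})_i$. Then $\norm{x_0}=1$ and $\norm{\chi(Z_0)x_0}^2=\sum_i\mu_i\abs{\chi(z_i)}^2$.

\textbf{Case (a).} For $0<t<\rho$, take $\Sigma=t+\Omega_{\rho-t}\subset\Omega_\rho$, with one pole at $0$ and $n$ poles at $-1$. Set
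\[
A_0=(1+v)Z_0^{-1},\qquad b_0=A_0x_0,\qquad T_0=\bigl(A_0+(1+v)I\bigr)^{-1}=\alpha Z_0(Z_0+I)^{-1}.
\]
The problem with $A=U(A_0\otimes I)U^*$, $V=-vI$ and $y=b$ is $(v,s)$-admissible. Its solution is $x_U$, and $(L+I)^{-1}=T$. An element of $Y_n$ is $Q(T_0)b_0$ with $\deg Q\le n$, and
\[
x_0-Q(T_0)b_0=\chi(Z_0)x_0,\qquad \chi(z)=1-\frac{1+v}z\,Q\Bigl(\frac{\alpha z}{z+1}\Bigr).
\]
Since $\chi(\infty)=1$, Lemma~\ref{lem:nodes} applies. Translating and scaling the Green's function of Lemma~\ref{lem:map}, we obtain
\[
\dist(x_0,Y_n)\ge\exp\Bigl[-n\gamma\Bigl(\frac{\rho-t}{1+t}\Bigr)-\gamma\Bigl(\frac{\rho-t}t\Bigr)\Bigr].
\]
The right-hand side tends to $e^{-n\gamma(\rho)}$ as $t\to0$. Choose $t$ so that it is at least $(1-\eta/2)e^{-n\gamma(\rho)}$, and use Lemma~\ref{lem:rotation} with $\eta/2$.

\textbf{Case (b).} Take $\Sigma=\Omega_{2S-1}$, with $n+1$ poles at $-1$. Set $T_0=(Z_0-I)(Z_0+I)^{-1}$ and $b_0=2(I-T_0)x_0$. On the doubled space consider
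\begin{equation}\label{eq:hard}
L=\begin{bmatrix}I&2T\\0&I\end{bmatrix},\qquad
V=\begin{bmatrix}0&-I\\I&0\end{bmatrix},\qquad
y=\begin{bmatrix}b\\0\end{bmatrix}.
\end{equation}
Here $\norm V=1$. The operator $A=L+V$ is unitarily equivalent to a direct sum of blocks
\[
\begin{bmatrix}1&2t-1\\1&1\end{bmatrix},\qquad t=\frac{z-1}{z+1},
\]
where $z$ is a node. In the orthonormal basis $(1,-1)/\sqrt2$, $(1,1)/\sqrt2$, the inverse of this block is
\[
\frac12\begin{bmatrix}z&1\\-1&1\end{bmatrix}.
\]
This matrix is accretive, and its norm is at most $\frac12(\max\{\abs z,1\}+1)\le S$. The problem is therefore in the required class. Its solution is $x=(x_U,-x_U)$.

Because $(L-I)^2=0$, we have $f(L)=f(1)I+f'(1)(L-I)$ for every permitted $f$. A call can thus be simulated with one product with $T$, whereas $V$ carries no information about $U$. If the solver returns $(\tilde x_1,\tilde x_2)$, its relative error is at least $\norm{\frac12(\tilde x_1-\tilde x_2)-x_U}$, and Lemma~\ref{lem:rotation} applies to $\frac12(\tilde x_1-\tilde x_2)$.

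For $\deg Q\le n$, the difference $x_0-Q(T_0)b_0$ equals $\chi(Z_0)x_0$ with $\chi=1-2(1-t)Q(t)$. As a function of $z$, this has the value $1$ at infinity and a pole of order at most $n+1$ at $-1$. Lemma~\ref{lem:nodes} gives $\dist(x_0,Y_n)\ge e^{-(n+1)\gamma(2S-1)}$.

\textbf{Case (c).} Use the same construction with the segment $\Sigma=i[-(2S-1),2S-1]$. The Joukowski map gives $g_\Sigma(-1)=\arsinh(1/(2S-1))$. A call to $f(L^*)$ costs one product with $T^*$, and $T_0$ is now unitary. If $j$ of the $n$ products are adjoint ones, then $Y_n$ consists of the vectors $T_0^{-j}Q(T_0)b_0$ with $\deg Q\le n$. Moreover,
\[
\norm{x_0-T_0^{-j}Q(T_0)b_0}=\norm{\chi(Z_0)x_0},\qquad \chi=t^j-2(1-t)Q(t).
\]
Again $\chi(\infty)=1$, with a pole of order at most $n+1$ at $-1$. The bound of Lemma~\ref{lem:nodes} therefore holds for every $j$, and Lemma~\ref{lem:rotation} completes the proof.
\end{proof}

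\begin{proof}[Proof of Proposition~\ref{prop:krylov}]
Let $\Sigma=\Omega_\rho+[0,h]$ and $\gamma'=g_\Sigma(-1)$. The difference $g_{\Omega_\rho}-g_\Sigma$ is harmonic outside $\Sigma$, including at infinity. It is non-negative on $\partial\Sigma$ and positive at $\rho+h$, since $h>0$. The maximum principle gives $\gamma'<\gamma(\rho)$.

Apply Lemma~\ref{lem:nodes} with $n$ poles at $-1$. Each node is non-zero, so it can be written as $z_i=z_i'+\beta_i$ with $z_i'\in\Omega_\rho\setminus\{0\}$ and $\beta_i\in[0,h]$. Define
\[
A=\operatorname{diag}\Bigl(\frac{1+v}{z_i'}\Bigr),\qquad V=\operatorname{diag}\Bigl(1-\frac{1+v}{1+\beta_i}\Bigr),\qquad x=(\sqrt{\mu_i})_i,\qquad y=Ax .
\]
The entries of $V$ lie in $[-v,v]$, so the splitting is $(v,s)$-admissible. By Lemma~\ref{lem:operators}, $G=\operatorname{diag}(1/(1+z_i))$. The difference between $x$ and any element of the Krylov space is $Q(G)x$, with $\deg Q\le n$ and $Q(0)=1$. Lemma~\ref{lem:nodes}, applied to $\chi(z)=Q(1/(1+z))$, bounds its norm below by $e^{-n\gamma'}$.
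\end{proof}

\end{document}
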